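\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\thtan}{\theta_{\tan}}
\newcommand{\pstan}{\psi_{\tan}}
\newcommand{\thexit}{\theta_{\rm exit}}
\newcommand{\ts}{t_{\rm s}}
\newcommand{\tr}{t_{\rm r}}
\newcommand{\Tsur}{T_{\rm survive}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Optimal Evasion from a Straight-Moving,
Sensing-Limited Pursuer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers an Evader who must stay out of the sensing disk of a
faster, constant-velocity Pursuer and maximize their separation at a fixed
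time. Maity, Von Moll, Shishika and Dorothy found that, outside a no-escape
zone, the optimal trajectory is either straight or consists of a tangent,
an arc of the sensing circle and a second tangent. We give a short,
self-contained proof of this result. One differential inequality bounds the
final distance in each direction, and maximizing over the direction gives
the exit angle, the critical duration and the optimal value. The proof covers
all measurable headings, identifies every optimal trajectory, and does not
use the maximum principle. We also recover the maximum survival time inside
the no-escape zone and, outside it, the Nash equilibrium of the game in which
the Pursuer selects the final time.
\end{abstract}

\section{Introduction}

Classical pursuit-evasion games let both players observe the
state~\cite{isaacs}. Other formulations restrict the range of the
sensors~\cite{bopardikar} or the times at which they can be
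used~\cite{aleem,maity23}. Maity, Von Moll, Shishika and Dorothy~\cite{source}
combine the two restrictions. Between two long-range measurements their
Pursuer ($P$) travels in a straight line, and it detects the slower Evader
($E$) only at short range. They pose two problems for this interval:
\begin{enumerate}
\item \textbf{Optimal Control Problem:} For a known duration $T$, find the
undetected trajectory of $E$ that ends farthest from $P$.
\item \textbf{Nash Game:} Find an equilibrium when $T$ is chosen by $P$.
\end{enumerate}
Their main result is the solution of the first problem. When straight flight
is blocked but escape is possible, $E$ joins the sensing circle along a
tangent, rides it, and leaves along another tangent.

The derivation in~\cite{source} goes phase by phase. It applies the maximum
principle to the last segment, tests when a segment meets the circle, and
appeals to Zermelo's navigation problem~\cite{zermelo} for the entry. The
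exit is treated by a tangency argument, a root count for a cubic and a
monotonicity computation, and the critical duration by a further argument.
The entry and exit arguments take the three-phase form as their starting
point. The closest later work known to us is~\cite{faysal}. It derives the
same form for a different problem (minimum time, equal speeds) from adjoint
jump conditions, assuming finitely many junctions.

We replace this sequence by two steps, neither of which assumes anything
about the shape of an optimal trajectory. First, Lemma~\ref{lem:key} attaches
an explicit vector to the largest bearing that $E$ has reached so far. One
differentiation then bounds the progress of every feasible trajectory.
Second, Theorem~\ref{thm:main} maximizes this bound over the final bearing.
Existence, uniqueness and the three-phase form all come out of these two
steps.

The optimal trajectories and their formulas are due to~\cite{source}. So are
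the elementary ideas behind the unconstrained bound, the survival time and
the equilibrium, which we prove again to keep the paper self-contained. Our
contribution is the argument of Section~\ref{sec:constrained}. It is a
verification argument of the classical kind~\cite{krotov}. A dual vector that
moves only along the normal to the constraint is familiar from convex
problems with state constraints~\cite{rockafellar}, and the running maximum
is the device used in Skorokhod's reflection problem~\cite{skorokhod}. No
result of these works is used in the proofs.

\section{Problem Formulation}

Let $\n(\theta)=(\cos\theta,\sin\theta)$, so that
$\n'(\theta)=(-\sin\theta,\cos\theta)$, and let $\e=(1,0)$. Choose units in
which $P$ has velocity $\e$ and sensing radius $1$. The speed of $E$ is
$\mu\in(0,1)$, and we put $\beta=\cos^{-1}\mu$. The position $\x=(x,y)$ of
$E$ relative to $P$ satisfies
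\begin{equation}\label{eq:dyn}
 \dot\x=\f(\psi(t)),\qquad \f(\psi)=\mu\,\n(\psi)-\e,
\end{equation}
where the heading $\psi(\cdot)$ is any measurable function. Identities
involving time derivatives hold almost everywhere. The initial position
$\x_0=(x_0,y_0)$ has $\|\x_0\|\ge1$ and, by symmetry, $y_0\ge0$.

As in~\cite{source}, the unit circle is called the \emph{Proximity Circle}.
A trajectory is \emph{feasible} on $[0,T]$ if $\|\x(t)\|\ge1$ there;
otherwise $E$ is captured. Given $T>0$, we seek the maximum $d^*(T)$ of
$\|\x(T)\|$ over feasible trajectories.

Replacing $y(t)$ by $|y(t)|$ changes at most the sign of $\dot y$, so it
gives another solution of \eqref{eq:dyn} with the same $\|\x(t)\|$. We call
this \emph{folding}. A feasible trajectory with $y\ge0$ has a polar angle
$\alpha(t)\in[0,\pi]$, called its \emph{bearing}. The bearing is Lipschitz
because $\|\x\|\ge1$. We write $\alpha_0=\alpha(0)$.

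\section{Geometric Relationships on the Circle}

For $\theta\in[\beta,\pi-\beta]$, define
\begin{gather*}
 q(\theta)=\sqrt{\mu^2-\cos^2\theta},\qquad v(\theta)=\sin\theta+q(\theta),\\
 \Psi(\theta)=\theta+\cos^{-1}\!\big(\tfrac{\cos\theta}{\mu}\big).
\end{gather*}
In the basis $\n(\theta),\n'(\theta)$, the vector $\mu\,\n(\Psi)$ has
coordinates $(\cos\theta,q)$ and $\e$ has coordinates
$(\cos\theta,-\sin\theta)$. Hence
\begin{equation}\label{eq:ride}
 \f(\Psi(\theta))=v(\theta)\,\n'(\theta).
\end{equation}
That is, the heading $\Psi(\theta)$ moves $E$ at speed $v(\theta)>0$ parallel
to the tangent at $\n(\theta)$. The function $\Psi$ increases continuously
from $\beta$ to $2\pi-\beta$, and $\Psi(\pi/2)=\pi$. On the open interval
$(\beta,\pi-\beta)$ it is smooth, with $\Psi'>0$ and $\cos\Psi<\mu$. There we
define
\[
 \p(\theta)=\frac{\n(\Psi(\theta))}{\mu-\cos\Psi(\theta)}.
\]

\begin{lemma}\label{lem:p}
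For $\theta\in(\beta,\pi-\beta)$ and every heading $\psi$,
\begin{equation}\label{eq:loss}
 1-\p(\theta)\cdot\f(\psi)
 =\frac{\mu\,[1-\cos(\psi-\Psi(\theta))]}{\mu-\cos\Psi(\theta)}\ge0 .
\end{equation}
Moreover, $\p(\theta)\cdot\n'(\theta)=1/v(\theta)$, and
$\p'(\theta)=-\kappa(\theta)\,\n(\theta)$ with $\kappa(\theta)>0$.
\end{lemma}

\begin{proof}
Substitution gives \eqref{eq:loss}. Taking $\psi=\Psi(\theta)$ and using
\eqref{eq:ride} gives the second claim. By the quotient rule,
\[
 \p'=-\frac{\Psi'}{(\mu-\cos\Psi)^2}\,(\mu\sin\Psi,\ 1-\mu\cos\Psi),
\]
and the last vector is $v(\theta)\,\n(\theta)$ by \eqref{eq:ride}.
\end{proof}

\section{Initial Regions and Survival Time}

The counterclockwise tangent from $\x_0$ touches the Proximity Circle at the
angle $\thtan=\alpha_0+\cos^{-1}(1/\|\x_0\|)$. Thus
\begin{equation}\label{eq:tangent}
 \x_0=\n(\thtan)-\ell\,\n'(\thtan),\qquad \ell=\sqrt{\|\x_0\|^2-1}.
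\end{equation}
Since $\n(\theta)\cdot\x_0=\|\x_0\|\cos(\theta-\alpha_0)$, for
$\theta\in[\alpha_0,\pi]$ we have
\begin{equation}\label{eq:visible}
 \n(\theta)\cdot\x_0\ge1\iff\theta\le\thtan .
\end{equation}
We will also use the two numbers
\[
 b=\n(\beta)\cdot\x_0=\mu x_0+\sqrt{1-\mu^2}\,y_0,\quad
 c=x_0-y_0\cot\beta .
\]
Note that $c>0$ exactly when $\alpha_0<\beta$. The angle $\thtan$ divides the
initial positions into three regions.
\begin{itemize}
\item The \emph{free region}, $\thtan\ge\pi/2$. By \eqref{eq:visible} with
$\theta=\pi/2$, this means that $x_0\le0$ or $y_0\ge1$.
\item The \emph{intermediate region}, $\beta\le\thtan<\pi/2$.
\item The \emph{no-escape zone}, $\thtan<\beta$. By \eqref{eq:visible} with
$\theta=\beta$, this means that $\alpha_0<\beta$ and $b<1$.
\end{itemize}
The last region is the set $\{b<1,\ x_0>\mu\}$ of~\cite{source}. Indeed,
$\alpha_0<\beta$ gives $x_0\ge\cos\alpha_0>\mu$. Conversely, $b<1$ and
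$x_0>\mu$ give $y_0<\sin\beta$, and hence $\alpha_0<\beta$.

\begin{lemma}\label{lem:survive}
Let $\x_0$ lie in the no-escape zone. A feasible trajectory on $[0,T]$ exists
if and only if $T\le\Tsur$, where
\[
 \Tsur=\frac{x_0-\mu-\sqrt{(1-\mu x_0)^2-(1-\mu^2)y_0^2}}{1-\mu^2}.
\]
For such $T$, the constant heading along $\x_0-T\e$ gives the unique optimal
trajectory.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:survive}.
\end{proof}

In the intermediate region we define the entry heading and the critical
duration by
\begin{equation}\label{eq:Tc}
 \pstan=\Psi(\thtan)\in[\beta,\pi),\quad T_c=x_0-y_0\cot\pstan .
\end{equation}

\section{Unconstrained Optimal Trajectories}

Since $\x(T)=\x_0-T\e+\mu\int_0^T\n(\psi(t))\,dt$, the triangle inequality
gives
\begin{equation}\label{eq:triangle}
 \|\x(T)\|\le\bar d(T):=\|\x_0-T\e\|+\mu T .
\end{equation}
Let $\bar\psi\in[\alpha_0,\pi]$ be the polar angle of $\x_0-T\e$, taken to be
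$0$ if this vector vanishes. We call the trajectory with constant heading
$\bar\psi$ the \emph{direct flight}. It ends at $\bar d(T)\,\n(\bar\psi)$. If
$\x_0\ne T\e$, it is the only trajectory with equality in
\eqref{eq:triangle}. If $\x_0=T\e$, equality holds exactly for the constant
headings.

For any $\psi\in(0,\pi)$,
\begin{equation}\label{eq:split}
 \x_0-T\e=\frac{y_0}{\sin\psi}\,\n(\psi)+(x_0-y_0\cot\psi-T)\,\e .
\end{equation}
Hence $\bar\psi\le\psi$ whenever $T\le x_0-y_0\cot\psi$. Taking $\psi=\beta$
and $T=c$ also shows that
\begin{equation}\label{eq:dc}
 \bar d(c)=b\qquad\text{if } c\ge0 .
\end{equation}

\begin{theorem}\label{thm:free}
Suppose that $\x_0$ is in the free region, or that it is in the intermediate
region and $T\le T_c$. Then the direct flight is feasible and
$d^*(T)=\bar d(T)$. It is the only optimal trajectory unless $\x_0=T\e$, in
which case the optimal trajectories are the feasible ones with constant
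heading.
\end{theorem}

\begin{proof}
By \eqref{eq:triangle}, only feasibility needs proof. The direct flight has
$\dot x<0$ and $\dot y\ge0$, which settles the cases $x_0\le0$ and $y_0\ge1$.

In the intermediate region, every constant heading $\psi\in[\thtan,\pstan]$
is feasible, because $\n(\thtan)\cdot\x$ starts at $1$ and has derivative
$\mu\cos(\psi-\thtan)-\cos\thtan\ge0$. In particular, $\bar d(T)\ge1$. Now
$T\le T_c$ gives $\bar\psi\le\pstan$, so only the case
$\alpha_0\le\bar\psi<\thtan$ remains. Here the affine function
$\n(\bar\psi)\cdot\x(t)$ is at least $1$ at $t=0$ by \eqref{eq:visible}, and
it equals $\bar d(T)\ge1$ at $t=T$. So $\|\x(t)\|\ge1$ on $[0,T]$.
\end{proof}

\section{Trajectories that Activate the Constraint}\label{sec:constrained}

Throughout this section $\x_0$ lies in the intermediate region. We describe
a family of three-phase trajectories, compare an arbitrary feasible
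trajectory with them, and then select the best member of the family.

\subsection{The Three Phases}

For $\theta\in[\thtan,\pi-\beta]$, let $\Gamma_\theta$ be the following
trajectory. $E$ holds the heading $\pstan$ until it reaches $\n(\thtan)$,
rides the circle with heading $\Psi(\alpha)$ until it reaches $\n(\theta)$,
and then holds the heading $\Psi(\theta)$. By \eqref{eq:ride} and
\eqref{eq:tangent}, both straight parts lie on tangents to the circle, so
$\Gamma_\theta$ is feasible for all time. It reaches $\n(\theta)$ at time
\[
 \ts(\theta)=\frac{\ell}{v(\thtan)}
 +\int_{\thtan}^{\theta}\frac{d\sigma}{v(\sigma)} .
\]

\subsection{A Bound for Every Feasible Trajectory}

\begin{lemma}\label{lem:key}
Let $\thtan<\theta<\pi-\beta$. Every feasible trajectory on $[0,T]$ with
$y\ge0$ and $\alpha(T)\ge\theta$ satisfies
\begin{equation}\label{eq:key}
 \ts(\theta)+\p(\theta)\cdot\big(\x(T)-\n(\theta)\big)\le T .
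\end{equation}
If equality holds, the trajectory is $\Gamma_\theta$.
\end{lemma}

\begin{proof}
Let $W(\x,\sigma)=\ts(\sigma)+\p(\sigma)\cdot(\x-\n(\sigma))$. By
Lemma~\ref{lem:p} the terms $\ts'$ and $\p\cdot\n'$ cancel, leaving
\[
 \partial_\sigma W=-\kappa(\sigma)\,\big(\n(\sigma)\cdot\x-1\big).
\]
Fix $a\in(\thtan,\theta)$, and clip the largest bearing reached so far to
$[a,\theta]$:
\[
 \sigma_a(t)=\min\Big\{\theta,\
 \max\big\{a,\ \max_{0\le t'\le t}\alpha(t')\big\}\Big\}.
\]
This function is Lipschitz and nondecreasing, and it runs from $a$ to
$\theta$. It is locally constant wherever it differs from $\alpha$. So
$\n(\sigma_a)\cdot\x=\|\x\|$ wherever $\dot\sigma_a\ne0$, and
\begin{equation}\label{eq:Wdot}
\begin{split}
 \frac{d}{dt}W(\x,\sigma_a)
 &=\p(\sigma_a)\cdot\dot\x-\kappa(\sigma_a)\,\dot\sigma_a\,(\|\x\|-1)\\
 &\le\p(\sigma_a)\cdot\dot\x\ \le\ 1 .
\end{split}
\end{equation}
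Therefore $W(\x(T),\theta)\le T+W(\x_0,a)$.

To obtain \eqref{eq:key}, we check that $W(\x_0,a)\to0$ as
$a\downarrow\thtan$. (The limit is needed only because $\p$ is singular at
$\thtan$ when $\thtan=\beta$.) Since $\Gamma_a$ goes from $\x_0$ to $\n(a)$
in time $\ts(a)$,
\[
 W(\x_0,a)=\int_0^{\ts(a)}\big(1-\p(a)\cdot\dot\Gamma_a\big)\,dt .
\]
The headings of $\Gamma_a$ lie within $\varepsilon=\Psi(a)-\pstan$ of
$\Psi(a)$. In \eqref{eq:loss}, the numerator is therefore at most
$\varepsilon^2/2$, and the denominator is at least
$\cos\pstan-\cos(\pstan+\varepsilon)\sim\varepsilon\sin\pstan$. Hence
$W(\x_0,a)=O(\varepsilon)$, and \eqref{eq:key} follows.

Now suppose that equality holds. Integrating \eqref{eq:Wdot} gives
$\int_0^T(1-\p(\sigma_a)\cdot\dot\x)\,dt\le W(\x_0,a)$. The denominator in
\eqref{eq:loss} is less than $2$, so letting $a\downarrow\thtan$ yields
$\int_0^T[1-\cos(\psi-\Psi(\sigma))]\,dt=0$, where $\sigma=\sigma_{\thtan}$.
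Thus $\dot\x=v(\sigma)\,\n'(\sigma)$. Both terms in the derivative of
$\n(\sigma)\cdot\x$ now vanish, because $\sigma=\alpha$ wherever
$\dot\sigma\ne0$. Hence $\n(\sigma)\cdot\x\equiv1$, and
\[
 \|\x\|^2\dot\alpha=x\dot y-y\dot x
 =v(\sigma)\,\n(\sigma)\cdot\x=v(\sigma)>0 .
\]
So $\alpha$ increases, and $\sigma$ is just $\alpha$ clipped to
$[\thtan,\theta]$. The heading is $\pstan$ while $\alpha<\thtan$ and
$\Psi(\theta)$ once $\alpha>\theta$. In between, $\|\x\|=1$ and
$\dot\alpha=v(\alpha)$. This is $\Gamma_\theta$.
\end{proof}

\subsection{The Complete Constrained Solution}

\begin{theorem}\label{thm:main}
Let $\x_0$ lie in the intermediate region, and let $T>T_c$. The equation
\begin{equation}\label{eq:exit}
 \ts(\theta)+\tr(\theta)=T,\qquad
 \tr(\theta):=\frac{q(\theta)}{v(\theta)\cos\theta},
\end{equation}
has exactly one solution $\thexit$ in $(\thtan,\pi/2)$. The trajectory
$\Gamma_{\thexit}$ is optimal, and
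\begin{equation}\label{eq:value}
 d^*(T)=\frac{\mu}{\cos\thexit}.
\end{equation}
There is no other optimal trajectory, except for the mirror image of
$\Gamma_{\thexit}$ when $y_0=0$.
\end{theorem}

\begin{proof}
To each direction $\eta\in[0,\pi]$ assign a departure time $s$ and a
departure point $\z=(z_1,z_2)$:
\[
 (s,\z)=\begin{cases}
 (0,\ \x_0), & \eta\le\pstan,\\
 (\ts(\theta),\ \n(\theta)), & \eta=\Psi(\theta),\ \thtan<\theta\le\frac\pi2.
 \end{cases}
\]
Define
\[
 \bm\xi(\eta)=\z+(T-s)\,\f(\eta),\qquad h(\eta)=\n(\eta)\cdot\bm\xi(\eta).
\]
Both are continuous at $\pstan$, because
$\n(\thtan)=\x_0+\ts(\thtan)\,\f(\pstan)$.

\emph{Upper bound.} Fold any feasible trajectory and let $\eta=\alpha(T)$.
Then
\begin{equation}\label{eq:upper}
 \|\x(T)\|=\n(\eta)\cdot\x(T)\le h(\eta).
\end{equation}
For $\eta\le\pstan$, this follows by integrating
$\n(\eta)\cdot\dot\x\le\n(\eta)\cdot\f(\eta)$. For
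$\eta=\Psi(\theta)>\pstan$, Lemma~\ref{lem:key} applies because
$\Psi(\theta)\ge\theta$. Multiplying \eqref{eq:key} by
$\mu-\cos\eta=\n(\eta)\cdot\f(\eta)>0$ gives \eqref{eq:upper}.

\emph{Maximization.} On each side of $\pstan$ we have $\z'=s'\,\f(\eta)$,
trivially on the left and by \eqref{eq:ride} on the right. Hence
$\bm\xi'=\mu(T-s)\,\n'(\eta)$ is orthogonal to $\n(\eta)$. For $0<\eta<\pi$
this gives
\begin{equation}\label{eq:hprime}
 h'(\eta)=\n'(\eta)\cdot\bm\xi(\eta)=\big(T-\tau(\eta)\big)\sin\eta,
\end{equation}
where $\tau=s+z_1-z_2\cot\eta$ is continuous because $\bm\xi$ is. The relation
$\z'=s'\,\f(\eta)$ also gives
\[
 \tau'(\eta)=z_2/\sin^2\eta\qquad(\eta\ne\pstan).
\]
So $\tau$ is nondecreasing, and strictly increasing beyond $\pstan$.
Moreover, $\tau(\pstan)=T_c<T$, and $\tau\to\infty$ as $\eta\to\pi$ since
$z_2\to1$. Thus $\tau=T$ at exactly one direction $\eta^*$, and
$\eta^*\in(\pstan,\pi)$. By \eqref{eq:hprime}, $\eta^*$ is the unique
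maximizer of $h$ on $[0,\pi]$. Write $\eta^*=\Psi(\thexit)$.

\emph{Attainment.} For $\eta=\Psi(\theta)\in(\pstan,\pi)$ we have
$\mu\sin(\eta-\theta)=q(\theta)$ and $\mu\sin\eta=v(\theta)\cos\theta$, so
\begin{equation}\label{eq:tr}
 \tau-s=\cos\theta-\sin\theta\cot\eta
 =\frac{\sin(\eta-\theta)}{\sin\eta}=\tr(\theta)>0 .
\end{equation}
Hence the equation $\tau=T$ is \eqref{eq:exit}, and $T>\ts(\thexit)$. It
follows that $\Gamma_{\thexit}(T)=\bm\xi(\eta^*)$. By \eqref{eq:hprime}, this
point equals $h(\eta^*)\,\n(\eta^*)$. So $\Gamma_{\thexit}$ is optimal and
$d^*(T)=h(\eta^*)$. The point also lies on the tangent at $\n(\thexit)$,
which gives
\[
 1=d^*(T)\cos(\eta^*-\thexit)=d^*(T)\cos\thexit/\mu .
\]

\emph{Uniqueness.} A folded optimal trajectory has $\alpha(T)=\eta^*$ and
equality in \eqref{eq:upper}. By Lemma~\ref{lem:key} it is
$\Gamma_{\thexit}$. The headings of $\Gamma_{\thexit}$ lie in $(0,\pi)$, so
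it has $y>0$ for $t>0$. The original trajectory is therefore
$\Gamma_{\thexit}$ or, if $y_0=0$, its mirror image.
\end{proof}

\begin{remark}
Since $1/v=(\sin\theta-q)/(1-\mu^2)$, equations \eqref{eq:exit} and
\eqref{eq:value} are equations (32) and (34) of~\cite{source}. By
\eqref{eq:tr}, the vector $\n(\thexit)-\tr(\thexit)\,\e$ is a positive
multiple of $\n(\eta^*)$. The outgoing tangent is thus the direct flight from
the exit point for the remaining time, which is the exit condition
of~\cite[Thm.~2]{source}. Continuity of $\tau$ gives
\[
 T_c=\ts(\thtan)+\cos\thtan-\sin\thtan\cot\pstan,
\]
the critical duration of~\cite[Lem.~6]{source}. Finally, $d^*(T)>1$ for
$T>T_c$, and \eqref{eq:exit} shows that $\thexit\to\pi/2$ and
$d^*(T)\to\infty$ as $T\to\infty$.
\end{remark}

The proof did not need the time optimality of the tangential
entry~\cite[Thm.~1]{source}, but Lemma~\ref{lem:key} yields that as well.

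\begin{corollary}\label{cor:entry}
Let $\x_0$ lie in the intermediate region. For
$\theta_1\in[\thtan,\pi-\beta]$, the least time in which a feasible
trajectory reaches $\n(\theta_1)$ is $\ts(\theta_1)$. For
$\theta_1\in(\pi-\beta,\pi]$, no feasible trajectory reaches $\n(\theta_1)$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:entry}.
\end{proof}

\section{Nash Equilibrium}

Now let $E$ choose a heading function on $[0,\infty)$ while $P$ chooses
$T\ge0$. The payoff is $\|\x(T)\|$ if the trajectory is feasible on $[0,T]$,
and $0$ otherwise. $E$ maximizes the payoff and $P$ minimizes it.

\begin{theorem}\label{thm:nash}
Let $\x_0$ lie outside the no-escape zone. The constant heading
$\beta=\cos^{-1}\mu$ and the time $T_{\rm NE}=\max\{c,0\}$ form a Nash
equilibrium. Its value is $b$ if $c>0$ and $\|\x_0\|$ otherwise. Moreover,
$T_{\rm NE}$ is the unique minimizer of $d^*$ on $[0,\infty)$.
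\end{theorem}

\begin{proof}
We have $\f(\beta)=\sin\beta\;\n'(\beta)$ and
$\x_0\cdot\n'(\beta)=-c\sin\beta$. The trajectory $\hat\x$ with heading
$\beta$ therefore satisfies
\[
 \|\hat\x(t)\|^2=b^2+(1-\mu^2)(t-c)^2 .
\]
On $[0,\infty)$ this distance is smallest only at $T_{\rm NE}$. If $c\le0$,
the minimum is $\|\x_0\|=\bar d(0)\ge1$. If $c>0$, it is $b=\bar d(c)$, and
$b\ge1$ by \eqref{eq:visible}. So $\hat\x$ is feasible for all time. For
every trajectory $\x$ and every $T\ne T_{\rm NE}$,
\[
 \|\x(T_{\rm NE})\|\le\bar d(T_{\rm NE})
 =\|\hat\x(T_{\rm NE})\|<\|\hat\x(T)\|\le d^*(T).
\]
This chain proves all the claims.
\end{proof}

\section{Conclusion}

We gave a short proof of the optimal evasion strategy of~\cite{source}
against a faster Pursuer with constant velocity. In the constrained case,
inequality \eqref{eq:Wdot} bounds all feasible trajectories at once, and
identity \eqref{eq:hprime} selects the best final direction.
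Lemma~\ref{lem:survive} and Theorems~\ref{thm:free} and~\ref{thm:main}
together cover every initial position with $\|\x_0\|\ge1$ and every duration.
The game with repeated measurements and a maneuvering Pursuer is not
addressed here.

\appendices

\section{Proof of Lemma~\ref{lem:survive}}\label{app:survive}

In the no-escape zone $c>0$ and $b<1$. The function $\bar d$ is convex, and
$\bar d(0)\ge1>\bar d(c)$ by \eqref{eq:dc}. So there is $T_1\in[0,c)$ such
that $\bar d(T_1)=1$, $\bar d\ge1$ on $[0,T_1]$, and $\bar d<1$ on $(T_1,c]$.
By \eqref{eq:triangle}, no trajectory is feasible beyond time $T_1$.

For $T\le T_1$, equation \eqref{eq:split} with $\psi=\beta$ gives
$\x_0\ne T\e$ and $\bar\psi\le\beta$. Along the direct flight,
$\n(\bar\psi)\cdot\x$ has derivative $\mu-\cos\bar\psi\le0$ and final value
$\bar d(T)\ge1$. The direct flight is therefore feasible, and it is the
unique optimal trajectory by \eqref{eq:triangle}.

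Finally, the quadratic
\begin{multline*}
 \|\x_0-T\e\|^2-(1-\mu T)^2\\
 =(1-\mu^2)T^2-2(x_0-\mu)T+\|\x_0\|^2-1
\end{multline*}
vanishes at $T_1$ and is negative on $(T_1,c]$. So $T_1$ is its smaller root,
which is $\Tsur$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:entry}}\label{app:entry}

For $\theta_1\in[\thtan,\pi-\beta]$, the trajectory $\Gamma_{\theta_1}$
arrives at time $\ts(\theta_1)$. Consider any feasible trajectory with
$\x(T)=\n(\theta_1)$, and fold it.

Suppose that $\thtan<\theta_1\le\pi-\beta$. Since $\Psi(\theta_1)>\theta_1$,
every $\theta$ slightly below $\theta_1$ satisfies
$\theta<\theta_1<\Psi(\theta)<\theta+\pi$. Then
$\p(\theta)\cdot(\n(\theta_1)-\n(\theta))>0$, and \eqref{eq:key} gives
$T\ge\ts(\theta)$. Now let $\theta\uparrow\theta_1$.

Suppose that $\theta_1=\thtan$. We may assume $\ell>0$. The mean velocity is
$(\ell/T)\,\n'(\thtan)$, and by \eqref{eq:dyn} it lies within distance $\mu$
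of $-\e$. Thus $\cos^2\thtan+(\ell/T-\sin\thtan)^2\le\mu^2$, which gives
$\ell/T\le v(\thtan)$ and hence $T\ge\ts(\thtan)$.

Suppose that $\pi-\beta<\theta_1\le\pi$. Near $\n(\theta_1)$ every heading
gives $\x\cdot\dot\x\ge-x-\mu\|\x\|>0$. This point can therefore be reached
only from inside the circle. \hfill$\square$

\end{document}
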